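\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\unif}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bbeta}{\bm{\beta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sharp Sample Complexity Limits for Learning Continuous-Action Graphical Games from Precise Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn the structure of a continuous-action game with non-parametric pairwise utilities. For $n$ players and in-degree $d$, Barik and Honorio gave the bound $O(d^3\log n)$. We consider scalar periodic actions, edges of a fixed minimum strength, and one observed signal per player that enters its utility through a known term. Samples are independent, and any $2d+1$ of the $n$ actions have a joint density bounded above and below. Suppose that the Fourier coefficients at frequency $\ell$ are bounded by $e^{-a\ell}$, that $\log d=o((\log n)^{1/3})$, and that we see exact Nash equilibria with noisy payoffs. We prove that recovering the in-neighbors of a player has a sharp minimax threshold at $d\,(3\log n/a)^{2/3}$ samples. The whole graph needs the same order, with the same constant when $d\to\infty$. We extend the threshold to faster decay and to small recording errors. For fixed $d$, exact records and a small enough minimum strength, the whole graph needs order $\log n$ samples if and only if the class of utilities is not quasianalytic. The estimator that attains our lower bounds runs in time $n^{O(d)}$.
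\end{abstract}

\section{Introduction}
A non-cooperative game describes players who each maximize their own payoff, and its Nash equilibria are the outcomes from which nobody wants to deviate. In a large population, a payoff usually depends on only a few other players. Graphical games \cite{KLS} record these dependencies in a sparse directed graph. Algorithms that compute equilibria or find influential players take this graph as input, so it has to be learned first.

\paragraph{Learning Graphical Games.}
Suppose that each of $n$ producers chooses when in the year to bring its product to market. Each has a preferred date, which is public and changes from year to year, and each reacts to at most $d$ rivals. We see the chosen dates and noisy revenues. How many years of data identify the rivals?

Barik and Honorio \cite{BH} expand every pairwise utility in a Fourier basis and regress the noisy payoffs on $r$ basis functions per pair. Under eigenvalue, incoherence and minimum weight conditions, their sample size is $O(r^3d^3\log(rn))$. The logarithm looks unavoidable, because naming $d$ players takes about $d\log n$ nats. But the actions in their model are real numbers observed without noise, and at an equilibrium they satisfy an exact first-order condition. A sample can therefore carry many nats. What limits it is that an unknown non-parametric utility can explain away small discrepancies. We compute where these two effects balance.

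\paragraph{Related Work.}
The closest work is \cite{BH}, which gives no lower bound. For quadratic payoffs and perturbed equilibria, \cite{BHquad} also obtains a bound that is cubic in $d$ and logarithmic in $n$. For polymatrix games with $m$ actions, \cite{GH} proves that $\Omega(d\log(nm))$ samples are needed to recover the equilibria. First-order conditions are a standard tool in inverse equilibrium problems \cite{BGP}, and player-specific signals are a standard source of identification in econometrics \cite{BHKN}.

Our problem is also related to variable selection. Tight conditions for non-parametric models with noise appear in \cite{CD,BS}, and \cite{BS} includes analytic components. For non-parametric additive models with random design, the sufficient conditions of \cite{Wahl} ask for at least order $d\log n$ samples even without noise. The methods of \cite{TV} choose their own query points. In sparse linear models, noiseless recovery needs no logarithm \cite{WV}, while noisy recovery of a binary vector has a threshold of the form $2d\log(n/d)/\log(1+\mathrm{SNR})$ \cite{RXZ}. We know of no earlier threshold at a fractional power of $\log n$, for games or for additive models.

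Our tools are classical. We use coefficient grids as in \cite{KT}, a change of measure as in information-spectrum converses \cite{SC}, a negative-moment form of Mahler's inequality \cite{Mahler}, and the results of Beurling and Ingham on quasianalyticity \cite{Beurling,Ingham}.

\paragraph{Contribution.}
Let $e^{-w(\ell)}$ bound the Fourier coefficients at frequency $\ell$. We work with the games of Section~\ref{sec:prelim}, which have scalar actions and observed signals, under a minimum weight assumption and a bounded density assumption. For exactly recorded equilibria with noisy payoffs, we prove the following.
\begin{enumerate}
\item {\bf Sharp threshold -} For $w(\ell)=a\ell$ and $\log d=o((\log n)^{1/3})$, recovering one neighborhood takes $(1+o(1))\,d\,(3\log n/a)^{2/3}$ samples. The whole graph costs at most a further factor $1+O(1/d)$.
\item {\bf Necessity of the logarithm -} For fixed $d$ and a small enough minimum weight, the whole graph takes $\Theta(\log n)$ samples if $\sum_\ell w(\ell)/\ell^2<\infty$, and $o(\log n)$ samples otherwise.
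\item {\bf Polynomial decay -} For coefficient bounds $\ell^{-\nu}$ with $\nu>4$, in-degree $d\le(\log n)^{(\nu-4)/6}$ and a small enough minimum weight, the whole graph takes $\Theta(\log n+d\log n/\log\log n)$ samples.
\end{enumerate}
The same results hold for exact payoffs at random joint actions that need not be equilibria. Theorem~\ref{thm:main} also gives the threshold as a function of a small observation error.

\section{Preliminaries}\label{sec:prelim}
This section defines the games, the data and the sample complexity.

\subsection{Notation}
Actions lie on the circle $\TT=\mathbb{R}/2\pi\mathbb{Z}$. Densities and $L_2$ norms on powers of $\TT$ refer to the uniform probability measure $\unif$. Player $i\in\{1,\dots,n\}$ has action $x_i$ and in-neighbors $S_i\subseteq\{1,\dots,n\}\setminus\{i\}$, with $|S_i|\le d$. Logarithms are natural, and limits are taken as $n\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on $w,\tau,\kappa$ and, under mechanism (E), on $\sigma$, all defined below.

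\subsection{Model}
We use the basis from the experiment in \cite{BH}, normalized to be orthonormal. Its elements $\psi_k(x_i,x_j)$ are
\[
2\cos lx_i\cos mx_j,\quad 2\cos lx_i\sin mx_j,\quad 2\sin lx_i\cos mx_j,\quad 2\sin lx_i\sin mx_j\qquad(l,m\ge1).
\]
The level of $\psi_k$ is $|k|=\max(l,m)$. There are $8\ell-4$ elements of level $\ell$, and $4L^2$ of level at most $L$. Fix a nondecreasing sequence $w(\ell)\ge0$ with $\liminf_\ell w(\ell)/\log\ell>4$, and put
\[
\cF=\Big\{\sum_k\beta_k\psi_k:|\beta_k|\le e^{-w(|k|)}\Big\},\qquad
W(L)=\sum_{|k|\le L}w(|k|),\qquad B=1+2\sum_k|k|^2e^{-w(|k|)}.
\]
The class $\cF$ is compact in $C^2(\TT^2)$. Its members and their partial derivatives of order at most two are bounded by $B$. The utility of player $i$ is
\begin{equation}\label{eq:utility}
u_i(x,z)=\Lambda\cos(x_i-z_i)+f_i(x),\qquad f_i(x)=\sum_{j\in S_i}u_{ij}(x_i,x_j),\qquad u_{ij}\in\cF.
\end{equation}
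Here $z_i\in\TT$ is the signal of player $i$, and $\Lambda\in[10Bd,10Bd^2]$ is known. The sets $S_i$ and the functions $u_{ij}$ are unknown.

We regard $z_i$ as the action of an additional player with no in-neighbors, and hence with zero utility. The first term of \eqref{eq:utility} is $\Lambda/2$ times a sum of two basis functions. So \eqref{eq:utility} is one fixed $2n$-player game of the form studied in \cite{BH}.

\subsection{Sampling Mechanism}
We draw $N$ independent joint actions $(x^p,z^p)$, $1\le p\le N$, from an unknown distribution $\mu$. Payoffs come from the black box of \cite{BH}, with independent $\mathcal N(0,\sigma^2)$ noise added to every basis function. Equivalently, $\widetilde u_i^p$ is $u_i(x^p,z^p)$ plus independent centered Gaussian noise of variance $\sigma^2V_i$, where
\[
V_i=\Lambda^2/2+\sum_{j\in S_i}\|u_{ij}\|_2^2\in[\Lambda^2/2,\Lambda^2].
\]
We consider two mechanisms, each with a known error level $\eta\in[0,1)$.
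\begin{itemize}
\item[(E)] \emph{Equilibria.} The distribution $\mu$ is supported on pure Nash equilibria. All actions and signals are recorded with arbitrary errors of size at most $\eta$. The payoff noise $\sigma>0$ is fixed.
\item[(P)] \emph{Payoffs.} The joint actions need not be equilibria. They are recorded exactly, and $\sigma=\eta$.
\end{itemize}
Mechanism (E) with $\eta=0$ gives Nash equilibria and their noisy utilities, the data described in \cite{BH}.

\paragraph{Estimation.}
An \emph{instance} consists of a game, a distribution $\mu$ and a rule for the recording errors, subject to Assumptions~\ref{as:weight} and~\ref{as:spread} below. An estimator outputs sets $\widehat S_1,\dots,\widehat S_n$. We write $N^*$ for the least $N$ at which some estimator recovers all the $S_i$ with probability at least $1/2$ on every instance.

\section{Theoretical Results}
Both mechanisms give precise access to an additive function. Under (E), let $\D$ be differentiation in the first argument. Under (P), let $\D$ be the identity. Put
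\[
g_i(x)=\sum_{j\in S_i}\D u_{ij}(x_i,x_j),\qquad
\widehat y_i^p=\begin{cases}\Lambda\sin(\widehat x_i^p-\widehat z_i^p)&\text{under (E)},\\ \widetilde u_i^p-\Lambda\cos(x_i^p-z_i^p)&\text{under (P)},\end{cases}
\]
where $\widehat x^p,\widehat z^p$ are the recorded values. If $\eta=0$, then $\widehat y_i^p=g_i(x^p)$. Under (E) this is the first-order condition of player $i$.

\subsection{Assumptions}
The first assumption keeps edges away from zero. The second makes the samples vary.

\begin{assumption}[Minimum weight]\label{as:weight}
For a constant $0<\tau\le e^{-w(1)}$, we have $\|u_{ij}\|_2\ge\tau$ whenever $j\in S_i$.
\end{assumption}

\begin{assumption}[Bounded density]\label{as:spread}
For a constant $\kappa\ge4$, any set of at most $2d+1$ of the actions $x_1,\dots,x_n$ has, under $\mu$, a joint density with values in $[1/\kappa,\kappa]$.
\end{assumption}

Equilibrium data can satisfy Assumption~\ref{as:spread} on every graph, including graphs with cycles and with large out-degrees.

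\begin{lemma}\label{lem:eq}
Let $G_i=\arcsin(\partial_if_i/\Lambda)$. The Nash equilibria of \eqref{eq:utility} are exactly the pairs $(x,z)$ with $z=x-G(x)$, and every $z$ occurs in exactly one of them. If $\Lambda=10Bd^2$ and the signals are independent and uniform, then Assumption~\ref{as:spread} holds with $\kappa=4$.
\end{lemma}
(Proof in Appendix~\ref{app:eq}.)

We do not adopt the assumptions of \cite{BH}, because in this basis they conflict with equilibrium play.

\begin{lemma}\label{lem:conflict}
Let player $i$ of any game on $\TT$ have utility $\sum_{j\in S}\sum_k\beta_{jk}\psi_k(x_i,x_j)$, and let all samples be Nash equilibria. Let $C_{\min}$ be the least eigenvalue of the empirical Gram matrix of the features with $j\in S$ and $|k|\le L$. Suppose their coefficients are not all zero, and let $\beta_{\min}$ be the least nonzero magnitude among them. With $R=\sum_{j\in S}\sum_{|k|>L}|\beta_{jk}|$, we have $C_{\min}\beta_{\min}\le16R$.
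\end{lemma}
(Proof in Appendix~\ref{app:conflict}.)

With regularization parameter $\lambda$, Assumption~3 of \cite{BH} implies $C_{\min}\beta_{\min}>4\lambda$. The truncation step in their Lemma~5, as it is applied there, needs $4R\le\lambda/20$. Together these give $C_{\min}\beta_{\min}>320R$. So when actions range over a full period and the basis is cut at a level $L$, that analysis needs samples that are not equilibria.

\subsection{Sharp Threshold}
Let $w(\ell)=a\ell^\alpha$ with $a>0$ and $\alpha\ge1$. With the convention $\log(1/0)=\infty$, define
\begin{equation}\label{eq:N0}
L_*=\min\Big\{\Big(\frac{(\alpha+2)\log n}{8a}\Big)^{\frac1{\alpha+2}},\Big(\frac{\log(1/\eta)}a\Big)^{\frac1\alpha}\Big\},\qquad
N_0=d\Big(\frac{\log n}{aL_*^\alpha}+\frac{4\alpha}{\alpha+2}L_*^2\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Consider the games \eqref{eq:utility} with $w(\ell)=a\ell^\alpha$, $\alpha\ge1$, under Assumptions~\ref{as:weight} and~\ref{as:spread} and either mechanism. Let $d$ and $\eta$ vary with $n$ so that $\log(2d)=o(L_*^\alpha)$. There is a constant $c_1>0$ such that the following hold for every fixed $\gamma>0$.
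\begin{enumerate}
\item If $N\le(1-\gamma)N_0$, then every estimator has an instance on which $\Pr(\widehat S_1=S_1)=o(1)$.
\item If $N\ge(1+\gamma)N_0$ and $n$ is large, then a search over $n^{O(d)}$ candidates achieves $\Pr(\widehat S_i\ne S_i)\le n^{-2}+n^{-c_1\gamma d}$ for every instance and every $i$.
\item Consequently $N^*=\Theta(N_0)$, and $N^*=(1+o(1))N_0$ if $d\to\infty$.
\end{enumerate}
Under (E), claim 1 holds even with independent uniform signals if $d\to\infty$ or $\alpha>1$. In all cases it holds with such signals for $N\le cN_0$.
\end{theorem}

When the first term attains the minimum in \eqref{eq:N0}, we have $N_0=4dL_*^2$. In other words, $N_0\sim rd$, where $r$ is the least number of basis functions, taken in order of level, whose coefficient bounds have product at most $1/n$. For $\alpha=1$ this is
\[
N_0=d\,(3\log n/a)^{2/3},
\]
and $O((\log n)^{1/3})$ bits per action suffice to reach it. If instead $\log(1/\eta)=o((\log n)^{\alpha/(\alpha+2)})$, then $N_0\sim d\log n/\log(1/\eta)$.

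In the proof we write $t=aL_*^\alpha$. The hypothesis gives $t\to\infty$ and $\log\binom{n-1}d\sim d\log n$. We also use
\begin{equation}\label{eq:facts}
W(L)\sim\frac{8a}{\alpha+2}L^{\alpha+2},\qquad N_0\ge4dL_*^2,\qquad d\log n\le N_0t\le\Big(1+\frac\alpha2\Big)d\log n.
\end{equation}

\subsection{Lower Bound}
We give player 1 random in-neighbors and random coefficients up to level $L$. With $M=4dL^2$ samples, the values of $g_1$ are the image of the coefficients under a square matrix. If its determinant is not too small, every candidate neighborhood explains a sizable volume of observations, and these volumes must overlap.

For a $d$-subset $S$ of $\{2,\dots,n\}$, let $\bPsi_S$ be the $M\times M$ matrix with entries $\D\psi_k(x_1^p,x_j^p)$. Its rows are indexed by $p\le M$, and its columns by $j\in S$ and $|k|\le L$. The next two lemmas hold for every $w$.

\begin{lemma}\label{lem:det}
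If $x^1,\dots,x^M$ are independent and uniform, and $0<s\le1/2$, then $\E|\det\bPsi_S|^{-s/(2L)}\le e^{4s^2M}$.
\end{lemma}
(Proof in Appendix~\ref{app:det}.)

\begin{lemma}\label{lem:lower}
Let $N\ge M=4dL^2$ and $0<s\le1/2$. If $\eta=0$, require $N=M$ and read $\eta^0=1$. Under either mechanism, every estimator has an instance with uniform $x$ on which
\begin{equation}\label{eq:lower}
\Pr(\widehat S_1=S_1)\le\binom{n-1}d^{-1}(Cd)^N\eta^{M-N}e^{dW(L)+12sLM}+e^{-s^2M/2}.
\end{equation}
Under (E), if $s\ge1/(9\sqrt d)$, the instance may be taken with uniform $z$ instead.
\end{lemma}
(Proof in Appendix~\ref{app:lower}.)

We now prove claim 1, for which we may assume $\gamma<1$. Take $L=\lceil\sqrt{1-\gamma}\,L_*\rceil$ and $s=L^{-1/2}$. By \eqref{eq:facts},
\begin{equation}\label{eq:W}
W(L)\le(1-\gamma+o(1))\frac{8a}{\alpha+2}L_*^{\alpha+2}\le(1-\gamma+o(1))\log n.
\end{equation}
If $N\le M$, give the estimator extra samples so that $N=M$. If $N>M$, then $N_0>4dL_*^2$, so the second term attains the minimum in \eqref{eq:N0} and $\log(1/\eta)=t$. In that case
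\[
(N-M)t\le(1-\gamma)(N_0-4dL_*^2)t=(1-\gamma)d\Big(\log n-\frac{8a}{\alpha+2}L_*^{\alpha+2}\Big).
\]
In both cases, \eqref{eq:W} gives
\[
\eta^{M-N}e^{dW(L)}\le n^{(1-\gamma+o(1))d}.
\]
Since $N=O(N_0)$, we have $N\log(Cd)=o(N_0t)=o(d\log n)$. Since $L^3=O(\log n)$, we have $sLM=4dL^{5/2}=o(d\log n)$. Finally, $s^2M=4dL\to\infty$. Both terms of \eqref{eq:lower} therefore tend to zero.

For uniform signals, take $s=\max\{L^{-1/2},1/(9\sqrt d)\}$. This adds at most
\[
C\sqrt d\,L^3\le C(1-\gamma)\,d^{-1/2}L_*^{1-\alpha}\,d\log n
\]
to the exponent. The addition is negligible if $d\to\infty$ or $\alpha>1$. In all cases \eqref{eq:lower} still tends to zero when $1-\gamma$ is a small enough constant.

\subsection{Matching Upper Bound}
The estimator is defined for every $w$. Let $\cF_L$ consist of the members of $\cF$ that use only levels at most $L$ and whose coefficients are integer multiples of $e^{-w(L)}$. A coefficient of level $\ell\le L$ has at most $3e^{w(L)-w(\ell)}$ possible values, so
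\begin{equation}\label{eq:net}
\log|\cF_L|\le4L^2(w(L)+\log3)-W(L).
\end{equation}
For $u\in\cF$, obtain $u^L\in\cF_L$ by dropping the levels above $L$ and rounding the other coefficients toward zero. Put
\[
\Delta_L=8L^4e^{-w(L)}+2\sum_{|k|>L}|k|^2e^{-w(|k|)}.
\]
The function $u-u^L$ and its first derivatives are bounded by $\Delta_L/L$, and its second derivatives by $\Delta_L$. The growth condition on $w$ gives $\Delta_L\le Ce^{-cw(L)}$. Set
\[
\epsilon=\frac{d\Delta_L}L+3\Lambda\eta\sqrt{1+\frac{\log n}N},\qquad\zeta=\kappa L\epsilon.
\]
We let $\widehat S_i$ solve the following problem over sets $T\subseteq\{1,\dots,n\}\setminus\{i\}$ with $|T|\le d$:
\begin{equation}\label{eq:estimator}
\min|T|\quad\text{such that}\quad\frac1N\sum_{p=1}^N\Big|\widehat y_i^p-\sum_{j\in T}\D v_j(\widehat x_i^p,\widehat x_j^p)\Big|\le\epsilon\quad\text{for some }v_j\in\cF_L.
\end{equation}
Ties are broken by a fixed rule, and the output is empty if no set is feasible.

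A sample is evidence for the edge from $j$ to $i$ when $g_i$ is sensitive to $x_j$ there. For $j\in S_i$, we measure the total evidence by
\[
Z_{ij}=\sum_{p=1}^N\log\Big(1+\frac{J_{ij}(x^p)}\zeta\Big),\qquad J_{ij}(x)=|\partial_2\D u_{ij}^L(x_i,x_j)|.
\]

\begin{lemma}\label{lem:upper}
For every instance, every player $i$ and every real $A$,
\begin{equation}\label{eq:upper}
\Pr(\widehat S_i\ne S_i)\le n^{-2}+\sum_{j\in S_i}\Pr(Z_{ij}<A)+(n|\cF_L|)^de^{3N-A}.
\end{equation}
\end{lemma}
(Proof in Appendix~\ref{app:upper}.)

\begin{lemma}\label{lem:small}
The following hold uniformly over instances, edges, and levels $L$ with $\Delta_L\le\tau/2$.
\begin{enumerate}
\item[(a)] $\Pr(J_{ij}\ge\tau/4)\ge p_0$, where $p_0=\tau^2/(8\kappa B^2)$.
\item[(b)] If $\sum_\ell w(\ell)/\ell^2=\infty$, then for every $q>0$ there is $\delta>0$ with $\Pr(J_{ij}<\delta)\le q$.
\item[(c)] If $w(\ell)=a\ell^\alpha$ with $\alpha\ge1$, then $\E J_{ij}^{-c_0}\le C$ for a constant $c_0\in(0,1]$.
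\end{enumerate}
\end{lemma}
(Proof in Appendix~\ref{app:small}.)

To prove claim 2 of Theorem~\ref{thm:main}, keep $N=\lceil(1+\gamma)N_0\rceil$ samples and take $L=\lfloor L_*\rfloor$. Then $\Delta_L\le CL^4e^{-w(L)}$, $\eta\le e^{-t}$ and $(\log n)/N\le t$. As $d$ and $\Lambda$ are $e^{o(t)}$, we get $\zeta\le e^{-(1-o(1))t}$. By \eqref{eq:facts} and \eqref{eq:net},
\[
d\log(n|\cF_L|)\le d\Big(\log n+(1+o(1))\frac{4a\alpha}{\alpha+2}L_*^{\alpha+2}\Big)=(1+o(1))N_0t.
\]
In particular, there are $n^{O(d)}$ candidates. Choose $A=(1+\gamma/2)N_0t$. The last term of \eqref{eq:upper} is at most $e^{-(\gamma/2-o(1))N_0t}$. By Markov's inequality and Lemma~\ref{lem:small}(c),
\[
\Pr(Z_{ij}<A)\le e^{c_0A}(C\zeta^{c_0})^N\le e^{-c_0(\gamma/2-o(1))N_0t}.
\]
Since $N_0t\ge d\log n$, claim 2 holds with $c_1=c_0/4$.

A union bound now recovers the whole graph with probability at least $1-2/n$ whenever $\gamma d\ge2/c_1$. The choice $\gamma=2/c_1$ always qualifies, and every fixed $\gamma>0$ qualifies if $d\to\infty$. Together with claim 1, this proves claim 3. \qed

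\subsection{When the Logarithm Is Necessary}
For slower decay, an edge can be inactive on half of the action space. Among $n$ players, some edge may then be inactive in every sample. This is the only reason that a logarithm can be needed for fixed $d$.

\begin{theorem}\label{thm:dichotomy}
Consider the games \eqref{eq:utility} under Assumptions~\ref{as:weight} and~\ref{as:spread} and either mechanism, with $\eta=0$. There is $\tau_0>0$, depending only on $w$, such that the following hold.
\begin{enumerate}
\item If $d$ is fixed and $\sum_\ell w(\ell)/\ell^2=\infty$, then $N^*=o(\log n)$.
\item If $d$ is fixed, $\sum_\ell w(\ell)/\ell^2<\infty$ and $\tau\le\tau_0$, then $N^*=\Theta(\log n)$.
\item If $w(\ell)=\nu\log\ell$ with $\nu>4$, $d\le(\log n)^{(\nu-4)/6}$ and $\tau\le\tau_0$, then
\[
N^*=\Theta\Big(\log n+\frac{d\log n}{\log\log n}\Big).
\]
\end{enumerate}
\end{theorem}

For $w(\ell)=a\ell^\alpha$, fixed $d$ and small $\tau$, the exponent of $\log n$ is thus $1$ for $\alpha<1$ and $2/(\alpha+2)$ for $\alpha\ge1$. It jumps from $1$ to $2/3$ at analyticity. The proof needs one more lemma.

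\begin{lemma}\label{lem:bump}
If $\sum_\ell w(\ell)/\ell^2<\infty$, there is $\tau_0>0$ such that $N^*>\frac12\log n$ for $\tau\le\tau_0$, $\eta=0$, all $d\ge1$ and all large $n$.
\end{lemma}
(Proof in Appendix~\ref{app:bump}.)

Since $\eta=0$, we have $\zeta=\kappa d\Delta_L$. For claim 1, fix $\gamma>0$ and let $N=\lceil\gamma\log n\rceil$. Take $\delta$ from Lemma~\ref{lem:small}(b) with $q=e^{-4/\gamma}/4$. The probability that at least half of the samples have $J_{ij}<\delta$ is at most $2^Nq^{N/2}\le n^{-2}$. Hence $\Pr(Z_{ij}<A)\le n^{-2}$ for $A=(N/2)\log(\delta/\zeta)$. As $\delta$ does not depend on $L$, a large fixed $L$ gives $A\ge3N+(d+2)\log n$. Then \eqref{eq:upper} is $O(n^{-2})$, and a union bound over players finishes the proof.

For the other two upper bounds, let $N\ge(16/p_0)\log n$. By Lemma~\ref{lem:small}(a) and the Chernoff bound,
\[
\Pr(Z_{ij}<A)\le e^{-p_0N/8}\le n^{-2}\qquad\text{for }A=\frac{p_0N}2\log\frac\tau{4\zeta}.
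\]
In claim 2, a large fixed $L$ works as before. In claim 3, take $L=\lfloor(\log n)^{1/3}\rfloor$. Then $\log|\cF_L|=o(\log n)$ and $\zeta\le CdL^{4-\nu}\le C(\log n)^{-(\nu-4)/6}$, so $A\ge cN\log\log n$. If also $N\ge Cd\log n/\log\log n$, then \eqref{eq:upper} is at most $(d+2)n^{-2}$, and the union bound applies again.

Lemma~\ref{lem:bump} gives the lower bound of order $\log n$ in both claims. For the remaining term in claim 3, apply Lemma~\ref{lem:lower} with
\[
L=\big\lfloor(c'\log n/\log\log n)^{1/2}\big\rfloor,\qquad N=M,\qquad s=(\log L)/L.
\]
For a small enough constant $c'$,
\[
M\log(Cd)+dW(L)+12sLM\le CM\log\log n\le\tfrac12d\log n.
\]
Moreover $s^2M=4d\log^2L\to\infty$. Thus \eqref{eq:lower} tends to zero, and $N^*>M\ge cd\log n/\log\log n$. \qed

\section{Conclusion}
For games with scalar periodic actions and observed signals, under minimum weight and bounded density assumptions, we have determined how far the sample size $O(d^3\log n)$ of \cite{BH} can be reduced when observations are precise. In the stated ranges of $d$, analytic utilities need order $d(\log n)^{2/3}$ equilibria, and polynomially decaying coefficients need order $\log n+d\log n/\log\log n$ when the minimum weight is small. For bounded $d$, the leading constant for the whole graph in Theorem~\ref{thm:main} is determined only up to a factor $1+O(1/d)$. Our estimator is polynomial only for bounded $d$, whereas \cite{BH} solves a convex program. We do not know whether the threshold can be reached in time polynomial in both $n$ and $d$.

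\appendix
\section{Proof of Lemma~\ref{lem:eq}}\label{app:eq}
\begin{proof}
We have $|\partial_if_i|\le dB\le\Lambda/10$ and $\sum_j|\partial_j\partial_if_i|\le2dB$. Hence
\[
\sum_j|\partial_jG_i|\le\theta:=2.5\,dB/\Lambda\le1/4.
\]
So $G$, viewed as a periodic map on $\mathbb R^n$, is a contraction in the maximum norm.

Let $x_i$ be a best response. Comparing it with the action $z_i$ gives $\cos(x_i-z_i)\ge1-2dB/\Lambda>0$. The first-order condition $\Lambda\sin(x_i-z_i)=\partial_if_i(x)$ therefore gives $x_i=z_i+G_i(x)$. By contraction, this equation has only one solution $x_i$, so it characterizes the best response. The signal players are indifferent. Thus the equilibria are the solutions of $x=z+G(x)$, and by contraction there is exactly one for each $z$.

Now let $\theta=1/(4d)$ and let $z$ be uniform. Fix $T$ with $|T|\le2d+1$ and condition on $z_{T^c}$. The equations indexed by $T^c$ determine $x_{T^c}=h(x_T)$, where $h$ is periodic, continuously differentiable and $\theta$-Lipschitz in the maximum norm. The map
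\[
x_T\mapsto z_T=x_T-G_T(x_T,h(x_T))
\]
is a diffeomorphism of the torus with Jacobian $I-\mathbf K$, where $\|\mathbf K\|_{\infty,\infty}\le\theta$. The conditional density of $x_T$ is $|\det(I-\mathbf K)|$. It lies between $(1-\theta)^{3d}\ge1/4$ and $(1+\theta)^{3d}\le4$. Averaging over $z_{T^c}$ preserves these bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:conflict}}\label{app:conflict}
\begin{proof}
Let $v$ be the utility truncated at level $L$, so that it differs from the utility by at most $2R$. Let $l_k$ be the frequency of $\psi_k$ in its first argument. With sums over $j\in S$ and $|k|\le L$, put $K=2\sum l_k^2|\beta_{jk}|>0$. Then $|\partial_i^2v|\le K$.

At an equilibrium, no deviation of player $i$ raises $v$ by more than $4R$. The step $\partial_iv/K$ raises it by at least $(\partial_iv)^2/(2K)$. Hence $(\partial_iv)^2\le8RK$ on every sample.

Differentiation permutes the retained features, up to signs and the factors $l_k$. So the sample mean of $(\partial_iv)^2$ is at least $C_{\min}\sum l_k^2\beta_{jk}^2\ge C_{\min}\beta_{\min}K/2$. Comparing the two bounds proves the lemma.
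\end{proof}

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
\begin{proof}
\emph{One variable.} Let $\omega$ be uniform on the complex unit circle. Write $(1-\xi)^{-s/2}=1+\sum_{q\ge1}b_q\xi^q$, where
\[
b_q=\frac s{2q}\prod_{h=1}^{q-1}\Big(1+\frac s{2h}\Big)\le\frac s{2q}(eq)^{1/4}.
\]
For $|\xi|\le1$, Parseval's identity (with Fatou's lemma when $|\xi|=1$) gives
\[
\E|\omega-\xi|^{-s}\le1+\sum_qb_q^2\le1+2s^2\le e^{2s^2}.
\]
For $|\xi|>1$ the same bound follows from $|\omega-\xi|\ge|\omega-1/\overline\xi|$.

Let $P$ be a Laurent polynomial with exponents in $[-L,L]$ whose highest or lowest nonzero coefficient is $b$. Conjugating if necessary, we can write $|P(\omega)|=|b|\prod_{q=1}^{2L}|\omega-\xi_q|$ on the circle, with $\xi_q=0$ for missing factors. H\"older's inequality gives
\begin{equation}\label{eq:onevar}
\E|P(\omega)|^{-s/(2L)}\le e^{2s^2}|b|^{-s/(2L)}.
\end{equation}

\emph{The determinant.} A unitary change of columns replaces the real basis by the functions $e^{\ii(lx_1+mx_j)}$ with $l,m\in\{\pm1,\dots,\pm L\}$. The operator $\D$ multiplies each such column by $\ii l$ or by $1$. So $|\det\bPsi_S|$ is at least the absolute determinant of the matrix with entries $e^{\ii(lx_1^p+mx_j^p)}$.

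Order its columns first by $j$, then by $m$, then by $l$, listing frequencies as $1,\dots,L,-1,\dots,-L$. Let $D_p$ be the leading $p\times p$ minor, with $D_0=1$. Fix the first $p-1$ samples, suppose $D_{p-1}\ne0$, and let column $p$ be $(j,m,l)$. Expand $D_p$ along its last row.

As a Laurent polynomial in $e^{\ii x_j^p}$, the minor $D_p$ has $m$ as its highest or lowest possible exponent. Columns of earlier players contribute only to exponent zero. Hence the coefficient at exponent $m$ is a Laurent polynomial in $e^{\ii x_1^p}$ alone. In that polynomial, $l$ is the highest or lowest exponent, and its coefficient is $D_{p-1}$. Applying \eqref{eq:onevar} to $x_j^p$ and then to $x_1^p$ gives
\[
\E\big[|D_p|^{-s/(2L)}\mid x^1,\dots,x^{p-1}\big]\le e^{4s^2}|D_{p-1}|^{-s/(2L)}.
\]
In particular $D_p\ne0$ almost surely. Induction up to $p=M$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
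\begin{proof}
\emph{The prior.} Only player 1 has in-neighbors. Draw $S=S_1$ uniformly among the $d$-subsets of $\{2,\dots,n\}$. Let $u_{1j}=\sum_{|k|\le L}\beta_{jk}\psi_k$, with the $\beta_{jk}$ independent and uniform on $[\frac12e^{-w(|k|)},e^{-w(|k|)}]$. The four coefficients of level one ensure Assumption~\ref{as:weight}. The vector $\bbeta$ is uniform on a box $\mathcal B\subset\mathbb R^M$ of volume $|\mathcal B|=2^{-M}e^{-dW(L)}$.

Under (P), let $(x,z)$ be uniform. Under (E), let either $x$ or $z$ be uniform and determine the other by Lemma~\ref{lem:eq}. In this case everything is recorded exactly, except that for $\eta>0$ the signal $z_1$ is rounded to the nearest of $\lceil\pi/\eta\rceil$ equally spaced points.

Let $\rho$ be the density of $x$ given $(S,\bbeta)$. It equals $1$ unless we are under (E) with uniform $z$. In that case $\rho=1-\partial_1G_1\in[3/4,5/4]$. The functions $\partial_1^2u_{1j}(x_1,x_j)$ are orthogonal for different $j$, since each has mean zero in $x_j$. Hence
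\[
\int\rho^2\,d\unif=1+\|\partial_1G_1\|_2^2\le1+\frac{dB^2}{0.99\Lambda^2}\le1+\frac1{99d}\le1+s^2.
\]
In every case Assumption~\ref{as:spread} holds, $\rho\le2$ and $\int\rho^2\,d\unif\le e^{s^2}$.

\emph{Small determinants.} Let $\mathcal E$ be the event $|\det\bPsi_S|\ge e^{-12sLM}$. For uniform samples, Lemma~\ref{lem:det} and Markov's inequality bound the probability of $\mathcal E^c$ by $e^{-6s^2M+4s^2M}$. By Cauchy--Schwarz, under the actual distribution,
\[
\Pr(\mathcal E^c)\le\big(e^{s^2M}e^{-2s^2M}\big)^{1/2}=e^{-s^2M/2}.
\]

\emph{A reference distribution.} Let $X$ consist of all the $x^p$ and, under (P), all the $z^p$. Give the estimator the additional vector
\[
Y=(g_1(x^p))_{p\le M}=\bPsi_S\bbeta\in[-dB,dB]^M.
\]
We construct a probability kernel $Q(\cdot\mid X,Y)$, not depending on $(S,\bbeta)$, such that the law of the remaining data given $(S,\bbeta,X)$ is at most $C^N\eta^{M-N}Q(\cdot\mid X,Y)$. The remaining observations are conditionally independent, so we can treat them separately.
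\begin{itemize}
\item The data of players $i\ge2$, and any randomness of the estimator, have a conditional law that does not depend on $(S,\bbeta)$. We use that law.
\item Under (E), the recorded $z_1^p$ is a function of $(X,Y)$ for $p\le M$. For $p>M$ we use the uniform law on the grid, at a cost of a factor $\lceil\pi/\eta\rceil\le5/\eta$.
\item For $\sigma>0$, each payoff of player 1 is Gaussian, with mean at most $1.1\Lambda$ in absolute value and variance in $[\sigma^2\Lambda^2/2,\sigma^2\Lambda^2]$. Its density is at most $3(1+1/\sigma)$ times that of $\mathcal N(0,(1+\sigma^2)\Lambda^2)$. We use this for all $p$ under (E), where the factor is constant, and for $p>M$ under (P), where it is at most $6/\eta$.
\item Under (P), for $p\le M$, the mean of the payoff is a function of $(X,Y)$. We use the Gaussian with that mean and variance $\sigma^2\Lambda^2$, at a cost of at most $\sqrt2$. For $\sigma=0$ this is a point mass.
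\end{itemize}

\emph{Change of variables.} Using $\rho\le2$, and then substituting $Y=\bPsi_S\bbeta$ for fixed $S$ and $X$, we get
\begin{align*}
\Pr(\widehat S_1=S,\ \mathcal E)
&\le\frac{C^N\eta^{M-N}}{\binom{n-1}d|\mathcal B|}\sum_S\int\mathbf 1_{\mathcal E}\int_{\mathcal B}Q(\widehat S_1=S\mid X,\bPsi_S\bbeta)\,d\bbeta\,d\unif(X)\\
&\le\frac{C^N\eta^{M-N}e^{12sLM}}{\binom{n-1}d|\mathcal B|}\int\int_{[-dB,dB]^M}\sum_SQ(\widehat S_1=S\mid X,Y)\,dY\,d\unif(X).
\end{align*}
The last sum is at most one, so the double integral is at most $(2dB)^M$. Inserting $|\mathcal B|$ and adding $\Pr(\mathcal E^c)$ gives \eqref{eq:lower} on average over the prior. It therefore holds for some instance.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
Let $g_i^L(x)=\sum_{j\in S_i}\D u_{ij}^L(x_i,x_j)$, so that $|g_i-g_i^L|\le d\Delta_L/L$. A candidate in \eqref{eq:estimator} is a set $T$ with a function $h(x)=\sum_{j\in T}\D v_j(x_i,x_j)$. There are at most $(n|\cF_L|)^d$ candidates. Put
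\[
\mathcal R(h)=\frac1N\sum_p|g_i^L(x^p)-h(x^p)|.
\]

Under (E), we have $|\widehat y_i^p-g_i(x^p)|\le2\Lambda\eta$ and $|h(\widehat x^p)-h(x^p)|\le2dB\eta\le\Lambda\eta$. Under (P), the average absolute payoff noise has mean at most $\Lambda\eta$, and it is a $(\Lambda\eta/\sqrt N)$-Lipschitz function of a standard Gaussian vector. So, except with probability $n^{-2}$, it is at most
\[
\Lambda\eta\big(1+2\sqrt{(\log n)/N}\big)\le3\Lambda\eta\sqrt{1+(\log n)/N}.
\]
Outside this exceptional event, the loss in \eqref{eq:estimator} differs from $\mathcal R(h)$ by at most $\epsilon$ for every candidate. In particular, $S_i$ is feasible. If $\widehat S_i\ne S_i$, minimality then yields a candidate with $T\not\supseteq S_i$ and $\mathcal R(h)\le2\epsilon$.

Fix any candidate with $T\not\supseteq S_i$, and fix $j\in S_i\setminus T$. The function $\phi=g_i^L-h$ involves at most $2d+1$ actions, and $|\partial_j\phi|=J_{ij}$ because $h$ does not depend on $x_j$. As a function of $x_j$, it is a trigonometric polynomial of degree at most $L$. It is therefore constant or takes each value at most $2L$ times. By Assumption~\ref{as:spread} and a change of variables in $x_j$,
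\[
\E\big[J_{ij}e^{-|\phi|/\epsilon}\big]\le\kappa\,\frac{2L}{2\pi}\int_{\mathbb R}e^{-|y|/\epsilon}\,dy\le\zeta.
\]
Hence $\E[(1+J_{ij}/\zeta)e^{-|\phi|/\epsilon}]\le2$. By independence, $\E\exp(Z_{ij}-N\mathcal R(h)/\epsilon)\le2^N$. Markov's inequality gives
\[
\Pr\big(Z_{ij}\ge A,\ \mathcal R(h)\le2\epsilon\big)\le2^Ne^{2N-A}\le e^{3N-A}.
\]
The events $\{Z_{ij}<A\}$ do not depend on the candidate, so each is counted once. A union bound over the candidates proves \eqref{eq:upper}.
\end{proof}

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}
We use two published results.

\emph{Beurling's theorem} (\cite{Beurling}, in the form stated in \cite[Section 6.1]{BNS}). Let $1\ge e_q\downarrow0$ and $\sum_qq^{-2}\log(1/e_q)=\infty$. Suppose that $f\in C[-1,1]$ is, for every $q$, uniformly within $e_q$ of a polynomial of degree at most $q$. If $f$ vanishes on a set of positive measure, then $f=0$.

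\emph{The sublevel set lemma} \cite[Section 2]{CCW}. If $\phi$ is real and smooth on an interval, $q\ge1$ and $|\phi^{(q)}|\ge b>0$ there, then $\{|\phi|\le\delta\}$ has length at most $C_q(\delta/b)^{1/q}$.

\begin{proof}[Proof of the lemma]
Let $\mathcal K=\{\partial_2\D u:u\in\cF,\ \|u\|_2\ge\tau/2\}$. This family is compact in the uniform norm, and $J_{ij}=|F(x_i,x_j)|$ for some $F\in\mathcal K$. Every $F\in\mathcal K$ has mean zero and satisfies $|F|\le B$. All frequencies are at least one, so $\|F\|_2\ge\tau/2$. By Assumption~\ref{as:spread}, we may work with $\unif$ at the cost of a factor $\kappa$.

(a) We have $\tau^2/4\le\tau^2/16+B^2\unif(|F|\ge\tau/4)$, which gives the claim.

(b) Let $\phi$ be obtained from $F\in\mathcal K$ by fixing one argument. For every $L$, it is within $\Delta_L\le Ce^{-cw(L)}$ of a trigonometric polynomial of degree at most $L$ that is bounded by $B$. Suppose that $\phi$ vanishes on a set of positive measure. For any $\vartheta_0$, define
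\[
f(\cos\vartheta)=\phi(\vartheta_0+\vartheta)\,\phi(\vartheta_0-\vartheta).
\]
Then $f\in C[-1,1]$ vanishes on a set of positive measure, and it is within $2B\Delta_L$ of a polynomial of degree at most $2L$. Beurling's theorem gives $f=0$, so $\phi(\vartheta_0)^2=f(1)=0$. Thus $\phi=0$.

If $F$ vanished on a set of positive measure, Fubini's theorem would give a set of $x_i$ of positive measure with $F(x_i,\cdot)=0$. Applying the same fact in the other variable would give $F=0$, which is false. So $\unif(F=0)=0$ for all $F\in\mathcal K$.

If (b) failed, there would be $F_h\in\mathcal K$ and $\delta_h\to0$ with $\unif(|F_h|<\delta_h)\ge q/\kappa$. A uniform limit $F\in\mathcal K$ of a subsequence would satisfy $\unif(|F|\le\delta)\ge q/\kappa$ for every $\delta>0$. This contradicts $\unif(F=0)=0$.

(c) Now $\mathcal K$ is compact in $C^\infty(\TT^2)$, and its members are real analytic and nonconstant. For each $F_0\in\mathcal K$ and each point of $\TT^2$, some directional derivative of $F_0$ of some order $q\ge1$ is nonzero at that point. This derivative stays bounded away from zero on a small open square around the point, with a side in that direction, for all $F$ in a neighborhood of $F_0$.

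Finitely many products of such neighborhoods and squares cover $\mathcal K\times\TT^2$. In each square, apply the sublevel set lemma along the chosen direction. This gives $\unif(|F|\le\delta)\le C\delta^{1/\bar q}$ for all $F\in\mathcal K$ and $\delta\le1$, where $\bar q$ is the largest order used. Integrating this bound proves (c) with $c_0=1/(2\bar q)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bump}}\label{app:bump}
\begin{proof}
\emph{An edge that is often inactive.} We use Ingham's construction \cite{Ingham}. Let $\widetilde w(\ell)=w(\ell)+\log\ell$. For each integer $q\ge1$, let $\ell_q$ be the least $\ell$ with $\widetilde w(\ell)\ge q$. Then
\[
\sum_q\frac1{\ell_q}\le\sum_q\sum_{\ell\ge\ell_q}\frac1{\ell^2}\le\sum_\ell\frac{\widetilde w(\ell)}{\ell^2}<\infty.
\]
Choose $q_0$ with $\sum_{q>q_0}e/\ell_q\le\pi/2$. For independent $U_q$ uniform on $[-1,1]$, the sum $\sum_{q>q_0}eU_q/\ell_q$ lies in $[-\pi/2,\pi/2]$. Its characteristic function at an integer $m\ge1$ is
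\[
\prod_{q>q_0}\frac{\sin(em/\ell_q)}{em/\ell_q}.
\]
All factors have magnitude at most one, and those with $q\le\widetilde w(m)$ have magnitude at most $1/e$. So the product has magnitude at most $Ce^{-w(m)}/m$.

Viewed on $\TT$, the sum therefore has a nonconstant, continuously differentiable density $\phi$. Its derivative is a sine series with coefficients at most $Ce^{-w(m)}$ in magnitude. For small $c$, the function $u(x_i,x_j)=c\cos(x_i)\phi'(x_j)$ is a nonzero member of $\cF$. Both $u$ and $\partial_1u$ vanish when $x_j\notin[-\pi/2,\pi/2]$. Put $\tau_0=\|u\|_2$.

\emph{The instances.} Form $\lfloor n/3\rfloor$ disjoint triples $(i,j,j')$. In each triple, an independent fair coin sets $S_i=\{j\}$ or $S_i=\{j'\}$, with pairwise utility $u$. There are no other edges. Let $x$ be uniform. Take $z=x-G(x)$ under (E), and take $z$ uniform and independent of $x$ under (P).

Call a triple hidden if $x_j^p$ and $x_{j'}^p$ lie outside $[-\pi/2,\pi/2]$ for every $p$. Triples are hidden independently, each with probability $4^{-N}$. In a hidden triple, the coin affects neither the signals nor the means and variances of the payoffs. Given the $x^p$, these coins are thus independent of all the data. Any estimator recovers the graph with probability at most
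\[
\E\,2^{-\#\{\text{hidden triples}\}}=\big(1-4^{-N}/2\big)^{\lfloor n/3\rfloor}.
\]
For $N\le\frac12\log n$ we have $4^{-N}\ge n^{-\log2}$, and the right-hand side tends to zero.
\end{proof}

\end{document}
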